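\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\E{{\rm E}}
\def\P{{\bf P}}
\def\d{\,{\rm d}}
\def\rhom{\rho_{\max}}
\def\Lm{\Lambda_{\max}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}

\title{Prevalence Estimation Beyond the Gershgorin Regime:\\ A Power Law for Error Amplification and a Question of Bourgain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motivated by prevalence estimation in diagnostics, we ask how strongly the inversion of a confusion matrix must amplify errors in the underlying densities. The amplification is bounded when the largest Gershgorin radius $\rhom$ is below $1/2$. We treat the remaining cases for assays with $c$ classes whose mixtures determine the prevalence with condition number $\kappa$. For large fixed $\kappa$, the worst-case amplification of the best unbiased linear estimator has order $\log c$ at $\rhom=1/2$ and is a power of $c$ beyond it. With no restriction on $\rhom$, it is $c^{1/2-\Theta(1/\kappa)}$. The same arguments show that the largest projection constant of a $\lambda$-isomorphic copy of $\ell_1^n$ in $L_1$ is $n^{1/2-\Theta(1/\lambda)}$. This answers a 1981 question of Bourgain, whose examples gave iterated-logarithmic growth and who asked whether these constants are $o(\sqrt n)$.
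\end{abstract}

\maketitle

\section{Introduction}

A serological survey is commonly analyzed by sorting measurements into domains, counting them, and inverting a confusion matrix $\P$ to recover the prevalence of each class \cite{Luke}. Machine learning uses the same procedure to correct for label shift \cite{Lipton}. In both settings $\P$ is computed from reference densities that never quite match the population under study. How much does the inversion magnify this mismatch, and how much of the magnification can be removed by a better choice of domains?

Patrone and Kearsley \cite{PK} proposed to judge an assay by the largest Gershgorin radius $\rhom=\max_j(1-P_{j,j})$. Their bound on prevalence uncertainty rests on the inequality $\|\P^{-1}\|_1\le(1-2\rhom)^{-1}$, and they regard $\rhom<1/2$ as a minimal requirement for a useful assay. Every identifiable two-class assay can meet this requirement. With many classes it can fail even though distinct prevalences give well-separated mixtures. That separation is measured by a condition number $\kappa$, which involves no partition. Kleinberg and Sandler \cite{KS} showed that $\kappa$ controls the linear estimation of each prevalence separately. Our concern is the whole prevalence vector, measured in total variation.

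This is a form of an old problem in Banach space theory. Let $\gamma(n,\lambda)$ be the supremum, over subspaces $E\subset L_1$ within Banach--Mazur distance $\lambda$ of $\ell_1^n$, of the least norm of a projection onto $E$. Dor \cite{Dor} proved that $\gamma(n,\lambda)$ is bounded in $n$ when $\lambda<\sqrt2$; see also Ref.\ \cite{GKL}. Bourgain \cite{Bourgain} proved that it is unbounded for large $\lambda$, with a lower bound that is a power of $\log\log n$. The Kadec--Snobar theorem \cite{KadecSnobar} gives $\gamma(n,\lambda)\le\sqrt n$. Bourgain asked for estimates of $\gamma(n,\lambda)$, and in particular whether $\gamma(n,\lambda)/\sqrt n\to0$ for fixed $\lambda$. We know of no published improvement in the order of growth on either side.

The present manuscript shows that the growth is $n^{1/2-\Theta(1/\lambda)}$. Thus the answer to Bourgain's question is yes, with a power saving, and yet every exponent below $1/2$ is exceeded at some bounded distortion. The examples can be chosen to be assays. We also locate the onset of polynomial growth in terms of $\rhom$. It occurs exactly at the threshold $1/2$ of Ref.\ \cite{PK}, past which the exponent rises linearly.

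The technical theme is interpolation between $\ell_1$ and Hilbert space. An inequality in $L_1$ extends to Hilbert-valued coefficients, and an argument in the style of \v{S}ne\u{\i}berg \cite{Sneiberg} carries it a distance of order $1/\kappa$ beyond them. To see that it goes no further, we split a Kashin embedding of dimension $2^m$ into $O(m)$ steps through mixed norms. Monotonicity of these norms keeps the distortion at $O(m)$, whereas applying the embedding in one step would cost order $2^{m/2}$.

Our results concern worst cases as the number of classes grows. The constants in the lower bounds are poor, and the extremal assays are not models of any laboratory test.

Section \ref{sec:background} gives definitions and states the results. Section \ref{sec:upper} proves the upper bounds, and Sec.\ \ref{sec:lower} constructs the examples. Section \ref{sec:discussion} considers nonlinear estimators and open directions.

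\section{Background, Definitions, and Main Results}\label{sec:background}

\subsection{Mathematical Context: Assays as Embeddings}

Scalars are real unless stated otherwise. An assay consists of probability density functions (PDFs) $p_1,\dots,p_c$ on an input space $\Gamma$, a subset of a Euclidean space. A population with prevalence $q$ yields measurements with density $\sum_jq_jp_j$. It is convenient to allow signed functions as well.

\begin{definition}
Let $p_1,\dots,p_c\in L_1$ and $Tx=\sum_jx_jp_j$. We call $T$ a {\bf $\kappa$-embedding} if
\begin{equation}
\kappa^{-1}\|x\|_1\le\|Tx\|_{L_1}\le\|x\|_1\qquad(x\in\R^c).\label{eq:embed}
\end{equation}
The least such $\kappa$ is the {\bf condition number}. The {\bf amplification factor} is
\[
\Lambda(T)=\inf\{\|L\|:\ L:L_1\to\ell_1^c\text{ is linear and }LT=I\}.
\]
\end{definition}

A bounded $L$ has the form $Lf=\int\psi f\d r$ with $\psi:\Gamma\to\R^c$, and $\|L\|$ is the essential supremum of $\|\psi\|_1$. For an assay, $LT=I$ says that the sample mean of $\psi$ is an unbiased estimate of $q$. If each PDF is misspecified by at most $\delta$ in $L_1$, the bias has $\ell_1$ norm at most $\delta\|L\|$. Conversely, contaminating a fraction $\delta$ of the population can produce a bias arbitrarily close to $\delta(\|L\|-1)$ or larger. Thus $\Lambda$ is, to within one, the best attainable gross-error sensitivity \cite{Hampel}.

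A partition $U=\{D_1,\dots,D_c\}$ of $\Gamma$ induces the confusion matrix $P_{j,k}=\int_{D_j}p_k\d r$. When $\P$ is invertible, the estimator of Ref.\ \cite{PK} takes $\psi=\P^{-1}e_j$ on $D_j$. Therefore
\begin{equation}
\Lambda\le\|\P^{-1}\|_1,\qquad\text{and}\qquad\Lambda\le\frac1{1-2\rhom}\quad\text{if }\rhom<\frac12.\label{eq:gersh}
\end{equation}

\begin{remark}
The factor $\Lambda$ is attained by counting in $2c$ domains. Take an optimal $\psi$, which exists by the proof of Lemma \ref{lem:dual}. The functions $\psi_j^\pm/\Lambda+(1-\|\psi\|_1/\Lambda)/(2c)$ are nonnegative and sum to one. By the Dvoretzky--Wald--Wolfowitz theorem \cite{DWW}, they may be replaced by indicators of a partition $\{D_{j,\pm}\}$ without changing their integrals against the $p_k$. One then estimates $q_j$ by $\Lambda$ times the difference of the frequencies in $D_{j,+}$ and $D_{j,-}$.
\end{remark}

Inequality \eqref{eq:gersh} leaves two questions:
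\begin{itemize}
\item[(I)] How large can $\Lambda$ be for an assay with a given condition number?
\item[(II)] What happens as $\rhom$ reaches and passes $1/2$?
\end{itemize}

\begin{definition}
For $0\le\tau\le1$, let $\Lm(c,\kappa,\tau)$ be the supremum of $\Lambda$ over all $c$-class assays that have condition number at most $\kappa$ and admit a partition with $\rhom\le(1+\tau)/2$. The choice $\tau=1$ places no restriction on $\rhom$.
\end{definition}

\begin{theorem}[Power Law]\label{thm:power}
There is an absolute constant $C$ such that, for $c\ge2$, $\kappa\ge1$, and $0<\tau\le1$,
\[
a\,c^{\frac12-\frac C{\tau\kappa}}\ \le\ \Lm(c,\kappa,\tau)\ \le\ 2\kappa\,c^{\frac12-\frac1{4\kappa}},
\]
where $a>0$ depends only on $\tau\kappa$.
\end{theorem}

\begin{theorem}[Projection Constants]\label{thm:proj}
There is an absolute constant $C$ such that, for $n\ge1$ and $\lambda\ge1$,
\[
a\,n^{\frac12-\frac C\lambda}\ \le\ \gamma(n,\lambda)\ \le\ 2\lambda\,n^{\frac12-\frac1{4\lambda}},
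\]
where $a>0$ depends only on $\lambda$.
\end{theorem}

\begin{theorem}[Crossover]\label{thm:cross}
There is an absolute constant $a>0$ such that, for $c\ge2$, $\kappa\ge12$, and $0\le\tau\le1$,
\[
a\,c^{a\tau}\log c\ \le\ \Lm(c,\kappa,\tau)\ \le\ 33\kappa^2\,c^{12\kappa^2\tau}\log c.
\]
\end{theorem}

By inequality \eqref{eq:gersh}, the lower bounds in Theorems \ref{thm:power} and \ref{thm:cross} apply to $\|\P^{-1}\|_1$ for every partition of the assays we construct.

\subsection{Key Properties of $\Lambda$}

We will apply $T$ to vector coefficients. For $w=(w_1,\dots,w_c)$ with $w_j\in\R^c$, and $1\le\nu\le\infty$, write
\[
Tw(r)=\sum_jp_j(r)w_j,\qquad\|w\|_{(\nu)}=\sum_j\|w_j\|_\nu,\qquad\|Tw\|_{(\nu)}=\int\|Tw(r)\|_\nu\d r.
\]
Every $\kappa$-embedding has the following properties.
\begin{itemize}
\item[(P1)] We have $\Lambda\ge1$. Appending a PDF supported on a new interval does not decrease $\Lambda$, and does not increase $\kappa$ or the attainable $\rhom$. Hence examples can be padded to any larger dimension.
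\item[(P2)] Composing $T$ with an isometric embedding preserves $\kappa$ and does not decrease $\Lambda$. Examples in any separable $L_1$ space therefore give examples in $L_1[0,1]$.
\item[(P3)] The projections onto the range of $T$ are the operators $TL$ with $LT=I$. Their least norm lies between $\Lambda/\kappa$ and $\Lambda$.
\item[(P4)] We have $\|Tw\|_{(\nu)}\le\|w\|_{(\nu)}$ for all $\nu$, and $\|Tw\|_{(2)}\ge\kappa^{-1}\|w\|_{(2)}$. For the latter, apply \eqref{eq:embed} to $x_j=g\cdot w_j$ and average over a standard Gaussian vector $g$.
\end{itemize}
The next lemma is standard trace duality.

\begin{lemma}[Duality]\label{lem:dual}
We have $\Lambda=\sup_{w\ne0}\|w\|_{(\infty)}/\|Tw\|_{(\infty)}$. Consequently, if $\eta>0$ and $\|Tw\|_{(\nu)}\ge\eta\|w\|_{(\nu)}$ for all $w$, then $\Lambda\le c^{1/\nu}/\eta$.
\end{lemma}

\begin{proof}
Let $M$ be the supremum, which is finite by (P4). If $LT=I$, then $w_j=\int\psi_j\,Tw\d r$. Taking norms and summing over $j$ gives $M\le\|L\|$.

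Conversely, $Tw\mapsto\sum_jw_j\cdot e_j$ is a functional of norm at most $M$ on a subspace of $L_1(\ell_\infty^c)$. By the Hahn--Banach theorem it is represented by a function $\psi$ with $\|\psi(r)\|_1\le M$. Taking $w_k=e_j$ and all other vectors zero gives $\int\psi_jp_k\d r=\delta_{jk}$. Hence $\Lambda\le M$.

The last assertion follows from $\|v\|_\infty\le\|v\|_\nu\le c^{1/\nu}\|v\|_\infty$. \qed
\end{proof}

\section{Upper Bounds on the Amplification Factor}\label{sec:upper}

For real $t$ and complex $z$, let $t^{\langle z\rangle}=\sgn(t)|t|^z$, with $0^{\langle z\rangle}=0$. We apply this operation to vectors coordinatewise. In both proofs below we normalize $\|w\|_{(\nu)}=1$ and write $w_j=q_ju_j$, where $q$ is a probability vector and $\|u_j\|_\nu=1$.

\begin{lemma}[Power Saving]\label{lem:saving}
Every $\kappa$-embedding of $\ell_1^c$ satisfies $\Lambda\le2\kappa\,c^{1/2-1/(4\kappa)}$.
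\end{lemma}

\begin{proof}
Put $\sigma=1/(2\kappa)$ and $1/\nu=1/2-(2/\pi)\arctan\sigma$. Since $\arctan\sigma\ge\pi\sigma/4$, we have $0<1/\nu\le1/2-1/(4\kappa)$. By Lemma \ref{lem:dual}, it suffices to show that $\|Tw\|_{(\nu)}\ge\sigma$.

On the strip $0<{\rm Re}\,z<1$, define $w^z_j=q_ju_j^{\langle\nu z\rangle}$. Then $w^{1/\nu}=w$ and $\|w_j^z\|_{1/{\rm Re}\,z}=q_j$. Let $\phi(r)$ be the Euclidean unit vector in the direction of $Tw^{1/2}(r)$, or zero where that vector vanishes. The vector $\phi(r)^{\langle2-2z\rangle}$ has norm at most one for the exponent conjugate to $1/{\rm Re}\,z$. Hence
\[
h(z)=\int\phi(r)^{\langle2-2z\rangle}\cdot Tw^z(r)\d r
\]
(with the bilinear dot product) has an analytic integrand dominated by $\sum_jq_j|p_j|$. So $h$ is analytic and $|h|\le1$. Property (P4) gives $h(1/2)\ge2\sigma$, and H\"older's inequality gives $|h(1/\nu)|\le\|Tw\|_{(\nu)}$.

The map $z\mapsto\tan[\frac\pi2(z-\frac12)]$ takes the strip conformally onto the unit disc, with $1/2\mapsto0$ and $1/\nu\mapsto-\sigma$. The Schwarz--Pick lemma therefore yields
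\[
|h(1/\nu)|\ge\frac{h(1/2)-\sigma}{1-\sigma h(1/2)}\ge\sigma,
\]
as required. \qed
\end{proof}

A partition with $\rhom$ near $1/2$ allows much larger $\nu$. The following proof uses the Mazur map, as in Matou\v{s}ek's extrapolation argument for expanders \cite{Matousek}.

\begin{lemma}[Bound Near the Threshold]\label{lem:near}
Suppose an assay with $c\ge2$ classes has condition number at most $\kappa$ and a partition with $\rhom\le(1+\tau)/2$, where $0\le\tau\le1$. Then $\Lambda\le33\kappa^2c^{12\kappa^2\tau}\log c$.
\end{lemma}

\begin{proof}
Let $2\le\nu<\infty$ and $\eta=\|Tw\|_{(\nu)}\le1$. On $D_j$ define
\[
\Delta=q_jp_j-\sum_{k\ne j}q_kp_k.
\]
The triangle inequality gives $\Delta(r)\le\|Tw(r)\|_\nu$, while $\int\Delta\d r=2\sum_jq_jP_{j,j}-1\ge-\tau$. Thus
\begin{equation}
\int|\Delta|\d r=2\int\Delta^+\d r-\int\Delta\d r\le2\eta+\tau.\label{eq:delta}
\end{equation}

For real $s$ and $t$,
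\begin{equation}
\frac{\nu-1}\nu|s|^\nu+\frac1\nu|t|^\nu-s^{\langle\nu-1\rangle}t\ \ge\ \frac1{2\nu}\left(s^{\langle\nu/2\rangle}-t^{\langle\nu/2\rangle}\right)^2.\label{eq:scalar}
\end{equation}
If $st\ge0$, this holds even with $1/\nu$ on the right, by the weighted mean inequality $|s|^{\nu-1}|t|\le\frac{\nu-2}\nu|s|^\nu+\frac2\nu|st|^{\nu/2}$. If $st<0$, the left side is at least $(|s|^\nu+|t|^\nu)/\nu$, which suffices.

Set $y_j=u_j^{\langle\nu/2\rangle}$, a Euclidean unit vector, and $\phi_j=u_j^{\langle\nu-1\rangle}$, the norming functional of $u_j$. Summing \eqref{eq:scalar} over the coordinates of $u_j$ and $-u_k$ gives
\[
\|y_j+y_k\|_2^2\le2\nu(1+\phi_j\cdot u_k).
\]
On $D_j$ we have $\sum_{k\ne j}q_kp_k(1+\phi_j\cdot u_k)=\phi_j\cdot Tw-\Delta$. Integrating and summing over $j$ yields
\begin{equation}
\sum_j\sum_{k\ne j}q_kP_{j,k}\|y_j+y_k\|_2^2\le2\nu(\eta+\tau).\label{eq:pairs}
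\end{equation}
Also on $D_j$,
\[
\sum_kq_kp_ky_k=\Delta\,y_j+\sum_{k\ne j}q_kp_k(y_j+y_k).
\]
Apply (P4) to the vectors $q_ky_k$, and then use \eqref{eq:delta}, \eqref{eq:pairs}, and the Cauchy--Schwarz inequality. Since $\eta+\tau\le2\le\nu$, we obtain
\[
\frac1\kappa\le2\eta+\tau+\sqrt{2\nu(\eta+\tau)}\le(2+\sqrt2)\sqrt{\nu(\eta+\tau)}.
\]
Therefore $\eta\ge1/(12\kappa^2\nu)-\tau$.

Let $\xi=12\kappa^2\tau+1/\log c$. If $\xi\le1/2$, take $\nu=1/\xi$. Lemma \ref{lem:dual} then gives $\Lambda\le12e\kappa^2c^{12\kappa^2\tau}\log c$. If $\xi>1/2$, the same lemma and (P4) give $\Lambda\le\kappa\sqrt c\le e\kappa c^{12\kappa^2\tau}$. Both imply the claim. \qed
\end{proof}

These lemmas and (P3) prove the upper bounds in all three theorems.

\section{Maximizing $\Lambda$}\label{sec:lower}

We first construct an embedding between spaces made of Euclidean blocks. We then move it into $L_1$ at an absolute cost in the condition number, and finally turn it into an assay.

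\subsection{A Chain of Mixed Norms}

\begin{definition}
A {\bf block space} is a finite $\ell_1$-sum of finite-dimensional Euclidean spaces. For an operator $S=(S_{ij})$ between block spaces, put $\|S\|_{\rm bl}=\max_j\sum_i\|S_{ij}\|$. As before, $\Lambda(S)$ is the least operator norm of a left inverse of $S$.
\end{definition}

Let $\av(x)$ and $\rms(x)$ be the mean absolute value and the root mean square of the coordinates of $x$. We use the version of Kashin's theorem \cite{Kashin} for sign matrices \cite[Sec.\ 3]{Schechtman}. There is an absolute $K\ge1$ such that for every $b$, some $2b\times b$ matrix $A$ with entries $\pm1$ satisfies
\[
K^{-1}\|x\|_2\le\av(Ax)\le\rms(Ax)\le K\|x\|_2\qquad(x\in\R^b).
\]
With $V=2KA/\sqrt b$ and $C_1=2K^2$, this gives
\begin{equation}
2\rms(x)\le\av(Vx)\le\rms(Vx)\le C_1\rms(x),\qquad|V_{ij}|\le C_1/\sqrt b.\label{eq:kashin}
\end{equation}

\begin{lemma}[Chain Construction]\label{lem:chain}
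Let $m,N\ge1$ be integers, $b=2^m$, and $M=2m+2$. There is an operator $S$ between block spaces whose domain has at most $2M(2b)^N$ blocks, each of dimension at most $2b$, such that
\[
\|S\|_{\rm bl}\le1+C_1,\qquad\|Sz\|\ge\frac{\|z\|}{4C_1M}\ \text{ for all }z,\qquad\Lambda(S)\ge\left(\frac{\sqrt b}{C_1}\right)^N.
\]
\end{lemma}

\begin{proof}
{\it Mixed norms.} Given a partition of a finite set $\Omega$ into cells of equal size, norm $\R^\Omega$ by averaging, over the cells, the root mean square on each cell. This is a block space. Merging the cells in pairs can only increase the norm. The identity map between the two norms has block norm $\sqrt2$ in either direction. Indeed, merging sends a block into one block with norm $\sqrt2$, and splitting sends a block to two blocks, each with norm $1/\sqrt2$.

{\it The operator.} Write $[b]=\{1,\dots,b\}$ and $\Omega_s=[2b]^s\times[b]^{N-s}$ for $0\le s\le N$. Stage $s\in[N]$ consists of the following $M$ maps. Here a {\it line} is obtained by fixing all coordinates except the $s$th.
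\begin{itemize}
\item[(i)] Start on $\R^{\Omega_{s-1}}$ with singleton cells. Apply the identity $m$ times, each time merging cells in pairs within lines, until the cells are the lines.
\item[(ii)] Apply $V$ on every line. The target is $\R^{\Omega_s}$ with its lines as cells.
\item[(iii)] Apply the identity $m+1$ times, each time halving the cells, until they are singletons.
\end{itemize}
Concatenating the stages gives block spaces $Z_0,\dots,Z_{MN}$ and maps $A_t:Z_{t-1}\to Z_t$ with $\|A_t\|_{\rm bl}\le C_1$. Define $S$ from the $\ell_1$-sum of $Z_0,\dots,Z_{MN-1}$ to that of $Z_1,\dots,Z_{MN}$ by
\[
S(z_0,\dots,z_{MN-1})=(v_1,\dots,v_{MN}),\qquad v_t=z_t-A_tz_{t-1},\qquad z_{MN}=0.
\]
Then $\|S\|_{\rm bl}\le1+C_1$. The domain has at most $M\sum_{s=1}^N|\Omega_s|\le2M(2b)^N$ blocks.

{\it The lower bound on $\|Sz\|$.} Let $\beta_s=\|z_{sM}\|$, and let $\epsilon_s$ be the sum of the $\|v_t\|$ in stage $s$. Fix $s$ and relabel the indices of that stage as $0,\dots,M$, with norms $\|\cdot\|_{[t]}$. These norms increase on $0\le t\le m$ and decrease on $m+1\le t\le M$.

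For $t\le m$ we have $z_t=z_m-\sum_{t<i\le m}v_i$, so
\begin{equation}
\|z_t\|_{[t]}\le\|z_m\|_{[m]}+\epsilon_s.\label{eq:up}
\end{equation}
For $t>m$ we have $z_t=Vz_m+\sum_{m<i\le t}v_i$, so
\begin{equation}
\|z_t\|_{[t]}\le C_1\|z_m\|_{[m]}+\epsilon_s.\label{eq:down}
\end{equation}
The same identity at $t=M$, together with \eqref{eq:kashin}, gives
\begin{equation}
2\|z_m\|_{[m]}\le\|Vz_m\|_{[M]}\le\beta_s+\epsilon_s.\label{eq:middle}
\end{equation}
In each of these estimates, $v_i$ is measured in a norm no larger than its own.

Inequalities \eqref{eq:up} and \eqref{eq:middle} imply $\beta_{s-1}\le\frac12\beta_s+\frac32\epsilon_s$. Summing and using $\beta_N=0$ gives $\sum_{s=1}^N\beta_s\le3\sum_s\epsilon_s$. By \eqref{eq:up}--\eqref{eq:middle} and $C_1\ge2$, every $z_t$ in stage $s$ has norm at most $C_1(\beta_s+\epsilon_s)$. Hence
\[
\|z\|\le4C_1M\sum_s\epsilon_s=4C_1M\|Sz\|.
\]

{\it Left inverses.} The product of all the $A_t$ is $W=V^{\otimes N}$. For $x\in Z_0$,
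\[
S(x,A_1x,A_2A_1x,\dots)=(0,\dots,0,-Wx).
\]
A left inverse $L$ of $S$ thus induces $L':Z_{MN}\to Z_0$ with $L'W=I$ and $\|L'\|\le\|L\|$. Both spaces carry the norm $\av$, so each of the $(2b)^N$ columns of $L'$ has absolute sum at most $2^{-N}\|L\|$. By \eqref{eq:kashin},
\[
b^N={\rm Tr}(L'W)\le\max_{i,j}|W_{ij}|\sum_{i,j}|L'_{ji}|\le(C_1/\sqrt b)^Nb^N\|L\|,
\]
which is the last assertion. \qed
\end{proof}

\subsection{From Euclidean Blocks to $L_1$}

Let $G_k$ be the $L_1$ space of the standard Gaussian measure on $\R^k$. The map $Jv(x)=\sqrt{\pi/2}\;v\cdot x$ embeds $\ell_2^k$ isometrically onto the linear functions $E_k\subset G_k$. We need an operator that detects the distance to $E_k$, with constants independent of $k$.

\begin{lemma}[Linearity Test]\label{lem:test}
There is an absolute constant $C_0$ such that, for every $k$, some operator $\mathcal R$ from $G_k$ to a separable $L_1$ space satisfies
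\[
\|\mathcal R\|\le C_0,\qquad\mathcal RE_k=0,\qquad\dist(f,E_k)\le\|\mathcal Rf\|\quad(f\in G_k).
\]
\end{lemma}

\begin{remark}
Nasseri \cite{Nasseri} proved the analogous statement for the Rademacher span. We need the Gaussian version because of its rotational symmetry. The idea of combining a noise operator with sums of independent copies comes from Ref.\ \cite{Bourgain}, and we claim no priority for this lemma.
\end{remark}

\begin{proof}
Let $n=600^2$ and $\sigma=1/10$. Let $X_1,\dots,X_n$ be standard Gaussian vectors and $\varepsilon_1,\dots,\varepsilon_n$ random signs, all independent. The operator $\mathcal Nf(x)=\E f(\sigma x+\sqrt{1-\sigma^2}X_1)$ is a contraction on $G_k$, preserves means, and multiplies Hermite polynomials of degree $i$ by $\sigma^i$. Define
\[
\mathcal R_1f=f\Big(\frac1{\sqrt n}\sum_i\varepsilon_iX_i\Big)-\frac1{\sqrt n}\sum_i\varepsilon_if(X_i),\qquad\mathcal R_2f=\mathcal Nf-\sigma f.
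\]
Both vanish on $E_k$, and their norms as operators into $L_1$ are at most $601$ and $2$. We show that $\mathcal R=100(\mathcal R_1,\mathcal R_2)$ works.

After subtracting a nearest linear function and rescaling, assume $\|f\|_1=\dist(f,E_k)=1$. Put $\eta=\|\mathcal R_1f\|_1+\|\mathcal R_2f\|_1$. We must show $\eta\ge0.01$, and may assume $\eta\le1$.

Let $Y=(\sum_if(X_i)^2)^{1/2}$. Khintchine's inequality with constant $\sqrt2$ \cite{Szarek} gives
\[
\E Y\le\sqrt2\,\E\Big|\sum_i\varepsilon_if(X_i)\Big|\le\sqrt{2n}\,(1+\eta)\le1800.
\]
By symmetry, $\E Y=n\E[f(X_1)^2/Y]$, where $0/0=0$. Moreover $Y\le|f(X_1)|+Y'$, where $Y'=(\sum_{i\ge2}f(X_i)^2)^{1/2}$ is independent of $X_1$ and has mean at most $1800$. Jensen's inequality in $Y'$ yields
\[
\E\,\frac{f(X_1)^2}{|f(X_1)|+1800}\le\frac{\E Y}n\le\frac1{200}.
\]
Write $f=f_1+f_2$, where $f_1$ is the restriction of $f$ to $\{|f|>1800\}$. It follows that $\|f_1\|_1\le0.01$ and $\|f_2\|_2^2\le18$.

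The Hermite expansion writes $\mathcal Nf_2$ as the sum of the constant $\E f_2$, a linear function, and a remainder of $L_2$ norm at most $\sigma^2\|f_2\|_2\le0.05$. Since $\E\mathcal R_2f=(1-\sigma)\E f$, we have $|\E f_2|\le0.01+2\eta$. Taking distances to $E_k$ in the identity $\sigma f=\mathcal Nf_1+\mathcal Nf_2-\mathcal R_2f$ gives
\[
0.1\le0.01+(0.01+2\eta)+0.05+\eta.
\]
Hence $\eta\ge0.01$. \qed
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $S:Z\to Z'$ act between block spaces, where $Z$ has $n_0$ blocks of dimension at most $k$. Suppose $\|S\|_{\rm bl}\le B$ with $B\ge1$, and $\|Sz\|\ge\theta\|z\|$ with $\theta>0$. Then there is a $\kappa$-embedding $T$ of $\ell_1^n$ with
\[
\kappa=2(1+2C_0)B/\theta,\qquad n\le d(k)\,n_0,\qquad\Lambda(T)\ge\Lambda(S)/\sqrt k,
\]
where $d(k)$ depends only on $k$.
\end{lemma}

\begin{proof}
For a contraction $A:\ell_2^i\to\ell_2^j$, use its second quantization
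\[
\tilde Af(x)=\E f\big(A^{\rm T}x+(I-A^{\rm T}A)^{1/2}X\big),
\]
where $X$ is standard Gaussian in $\R^i$. The argument of $f$ is standard Gaussian when $x$ is, so $\tilde A:G_i\to G_j$ is a contraction. Also $\tilde AJ=JA$. By rescaling, every $A$ has such an extension with norm at most $\|A\|$. Extending each block of $S$ gives an operator $\tilde S$ between $\ell_1$-sums of Gaussian spaces with $\|\tilde S\|\le B$ and $\tilde SJ=JS$. Here and below, $J$ and $\mathcal R$ act blockwise.

Every finite-dimensional subspace of $L_1$ lies in a finite-dimensional subspace that is $2$-isomorphic to an $\ell_1$ space \cite{LP}. Choose such subspaces $F_i\supset E_i$ for $i\le k$, and let $d(k)$ be their largest dimension. Let $F$ be the $\ell_1$-sum containing one copy of $F_i$ for each $i$-dimensional block of $Z$. Define
\[
T_0f=(\tilde Sf,\ 2B\,\mathcal Rf)\qquad(f\in F).
\]
The target is a separable $L_1$ space, and $\|T_0\|\le B':=(1+2C_0)B$.

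By Lemma \ref{lem:test}, each $f$ has a $z\in Z$ with $\|f-Jz\|\le\|\mathcal Rf\|$. Then
\[
\|\tilde Sf\|\ge\theta\|z\|-B\|\mathcal Rf\|\ge\theta\|f\|-(\theta+B)\|\mathcal Rf\|.
\]
Since $\theta\le B$, we obtain $\|T_0f\|\ge\theta\|f\|$. Take an isomorphism $Q:\ell_1^n\to F$ with $\|Q\|\le1$ and $\|Q^{-1}\|\le2$. Then $T=T_0Q/B'$ has the stated $\kappa$ and $n$.

Extending the coordinate functionals of each $E_i$ by the Hahn--Banach theorem gives $\Pi:F\to Z$ with $\Pi J=I$ and $\|\Pi\|\le\sqrt k$. Note that $T_0Jz=(JSz,0)$. So if $LT=I$, the map $z'\mapsto\Pi QL(Jz',0)/B'$ is a left inverse of $S$ with norm at most $\sqrt k\,\|L\|$. \qed
\end{proof}

The factors $d(k)$ and $\sqrt k$ are paid only once, however many stages the chain has. They therefore do not affect the exponent.

\begin{corollary}\label{cor:signed}
There is an absolute constant $C_2$ such that, for all $\lambda>0$ and $n\ge1$, some $\max(1,\lambda)$-embedding $T:\ell_1^n\to L_1[0,1]$ satisfies $\Lambda(T)\ge a_\lambda n^{1/2-C_2/\lambda}$, where $a_\lambda>0$ depends only on $\lambda$.
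\end{corollary}

\begin{proof}
Combine Lemmas \ref{lem:chain} and \ref{lem:transfer} with (P2). For all $m,N\ge1$ we get a $C_3m$-embedding, with $C_3$ absolute, of dimension at most $d_m(2b)^N$, with $d_m$ independent of $N$. It satisfies
\[
\Lambda\ge\frac{(\sqrt b/C_1)^N}{\sqrt{2b}}=\frac{(2b)^{N\alpha}}{\sqrt{2b}},\qquad\alpha=\frac12-\frac{1/2+\log_2C_1}{m+1}.
\]
Put $C_2=C_3(1/2+\log_2C_1)$. If $\lambda\le2C_2$, the claimed exponent is not positive, and an isometric embedding suffices. Otherwise take $m=\lfloor\lambda/C_3\rfloor\ge1$, so that $\alpha\ge1/2-C_2/\lambda>0$.

For $n\ge2bd_m$, choose the largest $N$ with $d_m(2b)^N\le n$, and pad by (P1). Then $(2b)^N\ge n/(2bd_m)$, which proves the bound. Smaller $n$ are covered by decreasing $a_\lambda$. \qed
\end{proof}

Corollary \ref{cor:signed} and (P3) complete the proof of Theorem \ref{thm:proj}.

\subsection{From Embeddings to Assays}

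\begin{lemma}[Doubling]\label{lem:double}
Let $T:\ell_1^n\to L_1[0,1]$ be a $\lambda$-embedding and $0<\tau\le1$. There is an assay $T'$ with $2n$ classes, condition number at most $2\lambda/\tau$, a partition with $\rhom\le(1+\tau)/2$, and $\Lambda(T')\ge\Lambda(T)$.
\end{lemma}

\begin{proof}
Let $f_j=Te_j$, with positive and negative parts $f_j^\pm$, and put $\beta=\tau/2$. Let $\Gamma$ consist of disjoint unit intervals $I_+,I_-,I_1,\dots,I_n$, each identified with $[0,1]$. The PDF of class $(j,\pm)$ equals $\beta f_j^\pm$ on $I_+$, equals $\beta f_j^\mp$ on $I_-$, equals $1-\beta\|f_j\|_1$ on $I_j$, and vanishes elsewhere.

Assign half of $I_j$ to each of the classes $(j,\pm)$, and assign $I_\pm$ arbitrarily. This gives $\rhom\le(1+\beta)/2$.

Let $x,y\in\R^n$ be the coefficients of the $+$ and $-$ classes. The restrictions of $T'(x,y)$ to $I_+$ and $I_-$ differ by $\beta T(x-y)$. Therefore
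\[
\|T'(x,y)\|\ge\frac\beta\lambda\|x-y\|_1+\frac12\|x+y\|_1\ge\frac\beta\lambda\big(\|x\|_1+\|y\|_1\big).
\]
Finally, $T'(x,-x)=\beta(Tx,-Tx,0)$. If $L=(L_+,L_-)$ is a left inverse of $T'$, then $f\mapsto\frac\beta2(L_+-L_-)(f,-f,0)$ is a left inverse of $T$ with norm at most $\beta\|L\|$. \qed
\end{proof}

If $\tau\kappa\ge2$, apply Corollary \ref{cor:signed} and Lemma \ref{lem:double} with $\lambda=\tau\kappa/2$ and $n=\lfloor c/2\rfloor$, and pad by (P1). This gives the lower bound in Theorem \ref{thm:power} with $C=\max(1,2C_2)$. If $\tau\kappa<2$, the exponent is negative and $\Lambda\ge1$ suffices. Theorem \ref{thm:power} is proved.

\subsection{Assays Near the Threshold}

When every outcome is shared equally by two classes, a left inverse is a signed version of a linear routing scheme on a graph. Logarithmic factors are familiar in that setting \cite{Racke,KM}. Letting a third class contribute weakly to each outcome turns the logarithm into a power.

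We use the graphs of Lubotzky, Phillips, and Sarnak \cite{LPS}. For each large prime $\ell\equiv1\pmod{52}$, the group $G={\rm PSL}_2(\mathbb F_\ell)$ has generators $s_1^{\pm1},\dots,s_7^{\pm1}$ whose $14$-regular Cayley graph has girth at least $2\log_{13}\ell$ and least adjacency eigenvalue at least $-2\sqrt{13}$.

\begin{lemma}[Perturbed Graph Assay]\label{lem:graph}
There is an absolute $a>0$ with the following property. For $0\le\tau\le1$ and all sufficiently large $c=|G|$ as above, some $c$-class assay has condition number at most $12$, a partition with $\rhom\le(1+\tau)/2$, and $\Lambda\ge ac^{a\tau}\log c$.
\end{lemma}

\begin{proof}
Put $\delta=\tau/20$ and $t_i=s_7^is_1s_7^{-i}$ for $i\in[6]$. The classes are the elements of $G$. The outcomes are the pairs $(g,i)\in G\times[6]$, each represented by a unit interval. Define
\begin{equation}
Tx(g,i)=\frac{x_g+x_{gs_i}+\delta x_{gt_i}}{12+6\delta}.\label{eq:graph}
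\end{equation}
Each $Te_g$ is a PDF. Assigning $(g,i)$ to class $g$ gives $\rhom\le(1+\delta)/(2+\delta)\le(1+\tau)/2$.

For $y=x^{\langle1/2\rangle}$ we have $|x_g+x_h|\ge\frac12(y_g+y_h)^2$, as one checks for equal and for opposite signs. Removing $s_7^{\pm1}$ lowers the least eigenvalue by at most $2$. Hence
\[
\sum_g\sum_{i\le6}|x_g+x_{gs_i}|\ge\tfrac12\big(12-2\sqrt{13}-2\big)\|y\|_2^2=(5-\sqrt{13})\|x\|_1.
\]
Since $6\delta\le0.3$, it follows that $\|Tx\|\ge(4.7-\sqrt{13})\|x\|_1/12.3\ge\|x\|_1/12$.

Consider the bipartite graph joining each outcome $(g,i)$ to the classes $g,gs_i,gt_i$. In the free group on $s_1,\dots,s_7$, the twelve elements $s_i,t_i$ $(i\le6)$ freely generate a subgroup and have length at most $13$. Over that subgroup the bipartite graph is a tree. The girth bound therefore provides an integer $N\ge a'\log c$, with $a'>0$ absolute, such that over $G$ the ball of radius $2N+2$ about the identity is a tree.

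Let $\mu_0=0$ and $\mu_j=1+(1+\delta)\mu_{j-1}$. We define $\phi:G\to\R$ outward from the identity, where $\phi=\mu_N$, so that $|\phi|\le\mu_{N-j}$ at distance $2j$. An outcome at distance $2j+1<2N$ has one parent class and two children. In the numerator of \eqref{eq:graph}, the parent has coefficient at most $1$, and the coefficients of the children sum to at least $1+\delta$. So the children can be given a common value of modulus at most $\mu_{N-j-1}$ that makes the numerator at most $1$ in modulus. Set $\phi=0$ on all remaining classes. Since $\mu_0=0$, we have $|T\phi|\le1/12$ everywhere.

Now take $w_g=(\phi(h^{-1}g))_{h\in G}$. Then $\|w\|_{(\infty)}\ge c\mu_N$. Because $T$ commutes with left translations, $\|Tw\|_{(\infty)}\le6c/12$. Lemma \ref{lem:dual} and the arithmetic--geometric mean inequality give
\[
\Lambda\ge2\mu_N=2\sum_{j=0}^{N-1}(1+\delta)^j\ge2N(1+\delta)^{(N-1)/2},
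\]
which implies the claim. \qed
\end{proof}

By the prime number theorem for arithmetic progressions, every large $c$ admits such a group with $c/2\le|G|\le c$. Padding by (P1), and decreasing $a$ to cover small $c$, completes the proof of Theorem \ref{thm:cross}.

\section{Discussion}\label{sec:discussion}

\subsection{Nonlinear Estimators}

One might hope to avoid the factor $\Lambda$ by giving up linearity. This fails for any consistent estimator that is uniformly stable under perturbations of the measurement density.

\begin{lemma}[Lipschitz Estimators]\label{lem:lip}
Let $T$ be an assay. Suppose $\Psi$ maps PDFs to probability vectors, satisfies $\Psi(Tq)=q$ for every prevalence $q$, and is $A$-Lipschitz from $L_1$ to $\ell_1$. Then $\Lambda(T)\le2A+1$.
\end{lemma}

\begin{proof}
Extend $\Psi$ to $L_1$ by $\tilde\Psi(f)=\|f\|\,\Psi(|f|/\|f\|)$ and $\tilde\Psi(0)=0$. If $\|f\|\ge\|g\|>0$, then $|f|/\|f\|$ and $|g|/\|g\|$ are within distance $2\|f-g\|/\|g\|$. Hence $\tilde\Psi$ is $(2A+1)$-Lipschitz. Also $\tilde\Psi(Tx)=x$ for $x\ge0$.

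Let ${\bf1}=(1,\dots,1)$. The maps $f\mapsto\tilde\Psi(f+tT{\bf1})-t{\bf1}$, for $t=1,2,\dots$, vanish at zero and have the same Lipschitz bound. By separability, a subsequence converges pointwise. The limit sends $Tx$ to $x$ for every $x\in\R^c$.

Lindenstrauss's linearization theorem \cite[Thm.\ 7.2]{BL} states that if a Lipschitz map from a Banach space into a dual space is linear on a closed subspace, then that restriction has a linear extension of norm at most the Lipschitz constant. This extension is a left inverse of $T$. \qed
\end{proof}

\begin{remark}
Stability at the model alone is a weaker requirement. If $\hat q$ minimizes $\|f-T\hat q\|$ over prevalences, then $\|\hat q-q\|_1\le2\kappa\|f-Tq\|$ for every prevalence $q$. This is the usual robustness of minimum-distance estimators \cite{DL}; see Ref.\ \cite{Lecestre} for robust estimation under label shift. On the assays of Theorem \ref{thm:power}, such an estimator has sensitivity bounded independently of $c$. For large $\kappa$, every confusion-matrix estimator has sensitivity nearly of order $\sqrt c$, and so does the Lipschitz constant of every estimator in Lemma \ref{lem:lip}.
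\end{remark}

\subsection{The Gershgorin Radius as an Objective Function}

The results support the threshold adopted in Ref.\ \cite{PK}. Fix $\kappa\ge12$ and impose an upper bound on $\rhom$. If that bound is below $1/2$, the amplification is bounded independently of $c$. If it equals $1/2$, the worst case has order $\log c$. If it exceeds $1/2$, the worst case is a power of $c$. The breakdown of the Gershgorin estimate at $1/2$ thus reflects a limitation of all unbiased linear estimators, and it persists when the assay itself is well conditioned.

\subsection{Open Directions}

We have determined the gap between the exponent and $1/2$ only up to an absolute factor, and have not shown that $\log\gamma(n,\lambda)/\log n$ converges. Theorem \ref{thm:power} gives the correct order of that gap in $\kappa$ for fixed $\tau$. Theorem \ref{thm:cross} gives the correct order of the exponent in $\tau$ for fixed $\kappa$. We do not know whether the product $\tau\kappa$ governs the exponent when both vary. It would also be useful to identify conditions on realistic assays, such as a low-dimensional input space with smooth unimodal densities, under which $\Lambda$ stays comparable to $\kappa$.

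\end{document}
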